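# Medians, Hot Spots and Tracks: Low-Order Margins Nearly Determine Patterns in Brown–Resnick Extremes

Claude

*Autonomous unpublished manuscript*

## Abstract

Models for spatio-temporal extremes are fitted and checked on a few space-time points at a time, and are then used to describe entire events. We study when this is justified. Consider a regularly varying field on $d$ sites whose $k$-variate extremal margins are exactly those of a Brown–Resnick process. We show that the two fields have nearly the same limiting clusters of extremes, as seen through functionals built from layers of sums and order statistics. The required order $k$ is polynomial in the number of layers and in the logarithm of the size of the functionals. It is also polynomial in their number, the time window, the inverse accuracy, the mean duration and the logarithm of the inverse event rate. It does not otherwise depend on the variogram. When these further quantities are at most polylogarithmic in $d$, margins of polylogarithmic order nearly determine durations, affected areas, sizes of connected hot spots and the existence of tracks. They also determine ordinal patterns, apart from near-ties. Without the Brown–Resnick assumption, margins of order proportional to $d$ can leave the duration and pattern of median exceedances arbitrary. The proof rests on a comparison theorem for max–min functions of Gaussian vectors whose cost is polynomial in the depth. The exponents are large, so the results are structural and give no useful numerical bounds.

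## 1 Introduction

The impact of a heat wave depends on how long it lasts, how large a connected region it covers, and where it travels. Each of these features involves thousands of variables. Inference for extreme-value models, in contrast, usually involves pairs (Padoan et al., 2010) or other small subsets of variables (Castruccio et al., 2016). This gap is one reason why Oesting and Huser (2022), extending Oesting and Schnurr (2020), estimate durations and ordinal patterns of spatial extremes non-parametrically. Their functionals include the spatial maximum and median, the affected area and its centroid. They also ask for spatio-temporal functionals that describe circulation.

How large is the gap? Suppose that a model is exactly right on every set of $k$ space-time points. We ask for which $k$ it must be nearly right about

- (Q1) the duration of an extreme event,
- (Q2) the ordering of its daily magnitudes,
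- (Q3) its area and its largest connected part,
- (Q4) its location and the paths along which it moves.

Different max-stable processes can share their tail correlation function (Strokorb et al., 2015), and Yuen et al. (2020) bound portfolio risk under constraints on extremal coefficients. For the questions above, the general answer is discouraging. We show in Proposition 6.1 that (Q1) and (Q2) can require $k$ proportional to the number $d$ of sites, already for the spatial median.

Our main result, Theorem 3.3, shows that the Brown–Resnick model behaves differently. If its margins of polylogarithmic order are right, then so are its approximate answers to all four questions. This holds for fixed accuracy and time window, for events with bounded mean duration whose rate is at least polynomially small in $d$, and apart from near-ties in ordinal comparisons. The true field need only be regularly varying.

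Medians and connectivity are the main difficulty, and the closest earlier results come from the theory of pseudorandomness. Polylogarithmic independence suffices to reproduce the acceptance probabilities of constant-depth AND/OR circuits (Bazzi, 2009; Braverman, 2010). The order $(\log\text{size})^{O(\text{depth})}$ of Tal (2017) is exponential in the depth, and such circuits compute neither medians nor connectivity. Diakonikolas et al. (2010) treat a single threshold function of independent bits. For functions of $n$ correlated Gaussian exceedance indicators, Klivans et al. (2026) match $\tilde O(n^5)$ moments. Harnik and Raz (2000) and Cavalar et al. (2022) handle monotone circuits of any depth, but compare inputs of very different densities.

Theorem 5.1 allows any covariance and needs an order that is *polynomial* in the depth. In exchange, it requires monotonicity and allows a small shift of the threshold. This suits extremes, because homogeneity makes a small shift harmless. The proof replaces maxima and minima by resistances in series and in parallel. We approximate every internal quantity of the resulting network by a polynomial. The network equations have degree at most two, so moment matching forces the same polynomials to solve them approximately under the unknown law.

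Several ingredients are borrowed. Rational approximation of threshold operations goes back to Newman (1964) and Beigel et al. (1995), and smooth maxima are standard in Gaussian comparison (Chernozhukov et al., 2013). Complex-time semigroups were used for polynomial approximation by Mendel and Naor (2014) and Eskenazis and Ivanisvili (2020).

Section 2 fixes the setting. Section 3 introduces the risk functionals and states the main theorem, which Section 4 applies to within-cluster behavior. Section 5 contains the Gaussian comparison theorem, Section 6 gives two counterexamples, and Section 7 concludes. The main proofs are in the Supplementary Material. Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences.

## 2 Regular variation and low-order margins

Let $S$ be a set of $d$ sites, and let $X=\{X(s,t)\}_{s\in S,t\in\mathbb Z}$ be nonnegative and stationary in time. We call $t$ a day and $(s,t)$ a point. We assume regular variation with standardized margins: for every finite set $J$ of points,
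$$u\,\mathbb P(u^{-1}X_J\in\cdot)\longrightarrow\nu_J,\qquad u\to\infty,$$
vaguely on $[0,\infty]^J\setminus\{0\}$, where $\nu_J$ is homogeneous of order $-1$ and $\nu_J(y_i>1)=1$ for all $i\in J$.

**Definition 2.1.** Two such fields $X,X'$ are *$k$-equivalent* if $\nu_J=\nu'_J$ whenever $|J|\le k$.

For max-stable fields with unit Fréchet margins, this means that all $k$-variate distributions agree. No composite likelihood of order $k$ can then tell the fields apart. Primes will always refer to $X'$.

Fix $\ell\ge1$ and the window $\mathcal W=S\times\{-1,\dots,\ell\}$. Write $n=|\mathcal W|$ and $\nu=\nu_{\mathcal W}$. For $i\in\mathcal W$, let $\Theta^{(i)}$ have the law of $y/y_i$ under $\nu(\cdot\cap\{y_i>1\})$. If $X$ and $X'$ are $k$-equivalent, then $\Theta^{(i)}$ and $\Theta'^{(i)}$ have the same $(k-1)$-variate margins. Put $\Theta=\Theta^{(I)}/\|\Theta^{(I)}\|_1$, where $I$ is uniform on $\mathcal W$. Inserting $1=\sum_iy_i/\|y\|_1$ into integrals against $\nu$ and using homogeneity gives the known representation (Dieker and Mikosch, 2015; Dombry et al., 2016)
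$$\nu(A)=n\int_0^\infty\mathbb P(\Theta/z\in A)\,dz.\tag{1}$$

We call $X$ *Brown–Resnick* if its exponent measures are those of a Brown–Resnick process (Kabluchko et al., 2009). Then, for a centered Gaussian field $W$,
$$\Theta^{(i)}_j=\exp(W_j-W_i-\gamma_{ij}/2),\qquad\gamma_{ij}=\operatorname{Var}(W_j-W_i).\tag{2}$$
We assume neither spatial stationarity nor separability.

## 3 Clusters of extremes with respect to a network risk functional

### 3.1 Risk functionals

**Definition 3.1.** A *gate* receives a list of values, multiplies each by a fixed weight in $(0,N]$, and returns their sum or a fixed order statistic. Each value is a coordinate of $y$ or the output of an earlier gate, and repetitions are allowed. An *$(N,D)$-functional* is the output of such a network with at most $N$ list entries in total and at most $D$ gates along any chain.

These functionals are monotone, positively 1-homogeneous and $N^{2D}$-Lipschitz in the supremum norm. Maxima, quantiles and weighted averages have $D=1$.

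Connectivity requires more layers. Take a directed graph with $v$ vertices, each labeled by a point. For vertices $a,a'$ joined by a path, let
$$b(a,a')=\max_{\text{paths from }a\text{ to }a'}\ \min_{i\text{ on the path}}y_i.\tag{3}$$
Thus $b(a,a')>u$ exactly when some path from $a$ to $a'$ consists of exceedances of $u$. The recursion $b(a,a')\leftarrow\max_{a''}\min\{b(a,a''),b(a'',a')\}$, with unconnected pairs omitted, doubles the admissible path length. Hence (3) has $D=O(\log v)$ and $N=O(v^3\log v)$.

A *max–min formula* of depth $h$ is a binary tree of height at most $h$ whose internal nodes take the maximum or minimum of their children.

**Lemma 3.2.** *Let $\varphi$ be an $(N,D)$-functional and $\delta\in(0,1/2)$. There is a max–min formula $\tilde\varphi$ of depth at most $CD\log^2(N/\delta)$, whose leaves are positive multiples of coordinates, such that $e^{-\delta}\varphi\le\tilde\varphi\le\varphi$.*

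### 3.2 Clusters of extremes

Let $r$ be a functional of a single day, and write $r_t(y)=r(y(\cdot,t))$. As in Oesting and Huser (2022), a cluster is a maximal run of days on which $r$ exceeds the threshold. Define
$$\lambda=\nu(r_{-1}\le1<r_0),\qquad\theta=\nu(r_0>1),\qquad\mu=\theta/\lambda.$$
Here $\lambda$ is the rate of clusters relative to the rate of exceedances at one site. We call $\mu\ge1$ the mean duration.

If $\lambda>0$, let $Y$ have law $\nu(\cdot\mid r_{-1}\le1<r_0)$. This is the weak limit of $u^{-1}X_{\mathcal W}$, given that a cluster of $u$-exceedances starts on day $0$.

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Let $X$ be Brown–Resnick, and let $X'$ be $k$-equivalent to $X$. Let $N\ge n$, $D\ge1$ and $\varepsilon\in(0,1/4)$. Let $r$ be an $(N,D)$-functional of one day with $\lambda>0$, and let $\varphi_1,\dots,\varphi_m$ be $(N,D)$-functionals of the window. Suppose that*
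$$k\ge\Big[\frac{(m+\ell)D\mu}{\varepsilon}\,\log\Big(N+\frac1\lambda\Big)\Big]^C.\tag{4}$$
*Then $|\lambda'/\lambda-1|\le\varepsilon$. Moreover, $Y$ and $Y'$ can be coupled so that, with probability at least $1-\varepsilon$, every $\psi\in\{r_{-1},\dots,r_\ell,\varphi_1,\dots,\varphi_m\}$ satisfies*
$$\psi(Y')>1\iff\psi(Y)>1,\qquad|\psi(Y')-\psi(Y)|\le\varepsilon\{1+\psi(Y)\}.\tag{5}$$

The quantities $\lambda$ and $\mu$ in (4) belong to the Brown–Resnick model, so they can be computed without knowing $X'$.

Let $L\in\{1,2,\dots,\infty\}$ denote the limiting cluster size.

**Corollary 3.4.** *For $X,X',r$ as in Theorem 3.3, the laws of $L$ and $L'$ are within $\varepsilon$ in total variation if*
$$k\ge\big[D\mu\varepsilon^{-1}\log(N+d+1/\lambda)\big]^C.$$

*Proof.* Let $q_j$ be the exponent measure of exceedances on $j$ consecutive days. Stationarity gives $\lambda\mathbb P(L\ge j)=q_j-q_{j+1}$, so $\sum_j\mathbb P(L\ge j)\le\mu$ and $\mathbb P(L>\ell)\le\mu/\ell$. Apply Theorem 3.3 with $\ell=\lceil2\mu/\varepsilon\rceil$, accuracy $\varepsilon/2$, and $N$ enlarged to at least $d(\ell+2)$. $\square$

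## 4 Within-cluster behavior of extremes

### 4.1 General setting

We keep the assumptions of Theorem 3.3 and make specific choices of the $\varphi_j$. The choices can be combined, so the conclusions hold jointly. We say that (5) *holds* when it is true for all the chosen functionals. In that case,
$$\psi_1(Y)>1\ \text{ and }\ \psi_2(Y)<(1-4\varepsilon)\psi_1(Y)\quad\Longrightarrow\quad\psi_2(Y')<\psi_1(Y'),\tag{6}$$
because both values move by at most $2\varepsilon\psi_1(Y)$.

### 4.2 Risk functionals

Let $\Pi$ be the ordinal pattern of $r_0,\dots,r_{j-1}$, where $j\le\ell$. Say that there is a *near-tie* if the ratio of the smaller to the larger of two of these values is at least $1-4\varepsilon$. By (6), for every permutation $\pi$,
$$\big|\mathbb P(L'=j,\Pi'=\pi)-\mathbb P(L=j,\Pi=\pi)\big|\le\varepsilon+\mathbb P(L=j,\ \text{near-tie}).$$
The last term involves only the Brown–Resnick model. The same bound holds with $L\ge j$ in place of $L=j$.

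### 4.3 Spatial risk measures

For integer exposures $w_s\ge0$ with total at most $N$, let $a_t(y)=\sum_sw_s\mathbb 1\{y(s,t)>1\}$. Then $a_t\ge j$ exactly when the $j$-th largest value exceeds $1$ in the list that repeats each site $w_s$ times.

Choose these order statistics for the ranks $j=\lceil(1+\varepsilon)^i\rceil$, $i\ge0$. This requires $m=O(\ell\varepsilon^{-1}\log N)$ functionals. For every integer $a\ge1$, one of these ranks lies in $(a/(1+\varepsilon),a]$. Hence, when (5) holds,
$$(1+\varepsilon)^{-1}a_t(Y)\le a_t(Y')\le(1+\varepsilon)\,a_t(Y),\qquad t=-1,\dots,\ell.\tag{7}$$

On a connected grid, the exceedance set has a component of at least $j$ sites exactly when
$$\max_s\big\{j\text{-th largest of }b(s,s'),\ s'\in S\big\}>1.$$
This functional has $O(\log d)$ layers and polynomial size. Therefore (7) also holds for the size of the largest connected hot spot. The functional can equally serve as $r$, so that events are defined by their contiguous extent.

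### 4.4 Location measures and tracks

Give the grid positive integer coordinates, with $N$ at least their sum. Each coordinate of the centroid of the exceedance set is a ratio of two sums of the form $a_t$. By (7), it is reproduced within a factor $(1+\varepsilon)^2$.

For the peak location, take the daily maxima over the cells of a partition of $S$. By (6), a peak above the threshold lies in the same cell for $Y$ and $Y'$, unless the two largest cell maxima are nearly tied.

Now let paths move to a neighboring site on the same day, or to the same site on the next day. Maxima of (3) then record whether a connected hot spot survives for several days, or whether it travels from one region to another. To record rotation, add to each vertex a counter in $\{-n,\dots,n\}$ for the net crossings of a fixed ray. Then (3) detects an exceedance path that advances in time and winds around the origin of the ray. All these functionals have $D=O(\log n)$ and $N=n^{O(1)}$. By (5), the joint law of $m$ such events and of the exceedance days is reproduced within $\varepsilon$ in total variation.

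## 5 A comparison theorem for Gaussian vectors

On the logarithmic scale, the leaves of a formula have the form $x_i+\text{constant}$.

**Theorem 5.1.** *Let $G$ be a Gaussian vector whose variances are at most $\sigma^2$, where $\sigma\ge1$. Let $G'$ have the same mixed moments as $G$ up to order $k$. Let $F_1,\dots,F_m$ be max–min formulas of depth $D\ge1$ with leaves $x_i+\text{constant}$, and let $\delta,\eta\in(0,1/2)$. If*
$$k\ge C\big(mD\sigma\delta^{-1}\log(2/\eta)\big)^{10},$$
*then $G$ and $G'$ can be coupled so that*
$$\mathbb P\Big(\max_j|F_j(G)-F_j(G')|>\delta\Big)\le\eta.$$

The dimension does not appear in the condition. The next result transfers the theorem to the vector $\Theta$ in (1) and removes the bound on the variances.

**Proposition 5.2.** *Let $X$ be Brown–Resnick, and let $X'$ be $k$-equivalent to it. Let $\varphi_1,\dots,\varphi_m$ be $(N,D)$-functionals with $N\ge n$, and let $\delta,\eta\in(0,1/2)$. If $k\ge\{mD\delta^{-1}\log(N/\eta)\}^C$, then $\Theta$ and $\Theta'$ can be coupled so that, with probability at least $1-\eta$,*
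$$|\varphi_j(\Theta')-\varphi_j(\Theta)|\le\delta\varphi_j(\Theta)+\eta,\qquad j=1,\dots,m.$$

Theorem 5.1 also has consequences for independent variables. For a Boolean function $f$, let $g_f(p)$ be its mean under independent Bernoulli($p$) inputs, with $p$ truncated to $[0,1]$.

**Corollary 5.3.** *Let $f$ be a binary AND/OR formula of depth $D\ge1$ without negations. Let $\xi$ consist of $k$-wise independent Bernoulli($p$) variables, where $0<p<1$. If $\delta,\eta\in(0,1/2)$ and $k\ge C\{D\delta^{-1}\log(2/\eta)\}^{10}$, then*
$$g_f(p-\delta)-\eta\le\mathbb Ef(\xi)\le g_f(p+\delta)+\eta.$$

*Proof.* Put $u=\Phi^{-1}(1-p)$. Given $\xi$, draw the $G'_i$ independently from the standard normal law, conditioned to lie above $u$ if $\xi_i=1$ and below $u$ otherwise. These variables are $k$-wise independent and standard normal. Also $f(\xi)=\mathbb 1\{F(G')>u\}$, where $F$ is the corresponding max–min formula. Apply Theorem 5.1, and note that $\Phi$ is 1-Lipschitz. $\square$

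Connection of two vertices in a graph with $v$ vertices has depth $O(\log^2v)$. So on every finite graph, independence of order polylogarithmic in $v$ preserves connection probabilities up to any fixed shift $\delta$ and error $\eta$. On infinite lattices, no fixed order preserves the percolation threshold (Benjamini et al., 2012). Negations cannot be allowed in Corollary 5.3, since the parity of $k+1$ bits would then have depth $O(\log k)$.

## 6 Two counterexamples

The first example shows that Theorem 3.3 fails for general max-stable models. It uses the method of dual polynomials (Špalek, 2008; Bogdanov et al., 2016), and reflects the linear approximate degree of the majority function (Paturi, 1992).

**Proposition 6.1.** *Let $r$ be the $\lceil d/2\rceil$-th largest value over $S$. Let $\pi_1,\pi_2$ be any permutations, of lengths $\ell_1,\ell_2\le\ell$. If $\varepsilon\in(0,1)$, $d\ge C/\varepsilon$ and $k\le c\varepsilon d$, there are two $k$-equivalent stationary max-stable fields with the following property. In field $i$, a limiting cluster has size $\ell_i$ and pattern $\pi_i$ with probability at least $1-\varepsilon$. Both fields satisfy $\lambda\ge c/\ell$ and $\mu\le2\ell$.*

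The second example shows that the complexity of the functional must enter (4). In the worst case, an order of at least $c\log N/\log d$ is necessary.

**Proposition 6.2.** *For every $A\ge1$ there is $c_A>0$ such that the following holds for all sufficiently large $d$ and all $2\le k\le c_Ad/\log d$. There are a Brown–Resnick field, a $k$-equivalent stationary max-stable field, and a $((2d)^{k+2},2)$-functional $r$ with $1/2\le\lambda\le2$, $\mu\le2$ and $\lambda'\ge A$.*

## 7 Conclusion

Low-order margins may say almost nothing about the course of an extreme event. When they have Brown–Resnick form, however, they constrain even nonlocal features such as connected extent and tracks. Under the conditions of Theorem 3.3, a substantial error in such a feature implies a misspecified margin of polylogarithmic order.

The theorem assumes exact equality of margins, and its constants are far too large to guide the choice of a composite likelihood. It therefore does not replace non-parametric checks. We do not know the optimal exponent, nor whether the dependence on the number of layers can be removed for networks of polynomial size.

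## Supplementary Material

### Proof of Lemma 3.2

We may assume $D\le N$. A list of at most $N$ values can be sorted by $O(\log^2N)$ rounds of pairwise maxima and minima (Batcher, 1968). This handles the order statistics exactly.

Write each sum as a binary tree of height at most $\lceil\log_2N\rceil$, and replace each addition $a+b$ by
$$\max_{0\le i\le M}\min\Big\{\frac{Ma}{i},\frac{Mb}{M-i}\Big\},$$
where entries with denominator zero are omitted. This expression has depth $O(\log(M+1))$ and is at most $a+b$. It is also at least $M(a+b)/(M+1)$. Indeed, if $a+b=1$, then $\lfloor(M+1)a\rfloor+\lfloor(M+1)b\rfloor\ge M$, so some $i$ satisfies $i\le(M+1)a$ and $M-i\le(M+1)b$.

By monotonicity and homogeneity, these losses multiply only along chains. The choice $M=\lceil D\lceil\log_2N\rceil/\delta\rceil$ therefore gives a total factor of at least $e^{-\delta}$. Finally, unfold the network into a tree and move all weights to the leaves. $\square$

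### An approximation lemma

**Lemma A.** *Let $G$ be a centered Gaussian vector in $\mathbb R^n$ with variances at most $1$. Let $R\ge2$ and $2n\le e^{R^2}$. Suppose that $F$ is holomorphic on $\{z\in\mathbb C^n:\|\operatorname{Im}z\|_\infty<1/R\}$, is real on $\mathbb R^n$, and satisfies*
$$|F(z)|\le\exp(R^2+R\|\operatorname{Re}z\|_\infty).$$
*Then there is a real polynomial $P$ of degree at most $CR^{10}$ with $\|F(G)-P(G)\|_4\le e^{-40R^2}$.*

*Proof.* Let $T_\tau$ be the Ornstein–Uhlenbeck semigroup of $G$. It multiplies the $i$-th Wiener chaos by $e^{-\tau i}$. We use three classical facts.

1. The semigroup extends holomorphically to $|\arg\tau|<\pi/4$ as a family of contractions of $L^4$ (Stein, 1970, Chapter III, Theorem 1 and its proof).
2. An element $f_i$ of the $i$-th chaos satisfies $\|f_i\|_4\le3^{i/2}\|f_i\|_2$ (Janson, 1997, Chapter 5).
3. There is an absolute $\omega\in(0,1)$ with the following property. A function that is holomorphic in the unit disc, bounded there by $M_1$, and bounded by $M_2\le M_1$ on $[1/4,1/2]$, has modulus at most $M_1^{1-\omega}M_2^\omega$ at $0$. This is the two-constants theorem (Ransford, 1995, Section 4.3).

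Put $f=F(G)$. Since $\mathbb Ee^{8R\|G\|_\infty}\le2ne^{32R^2}$, we have $\|f\|_8\le M:=e^{6R^2}$. By duality, the $L^4$ distance from $f$ to the polynomials of degree at most $K$ equals $\sup\mathbb E[gf]$. The supremum is over real functions $g$ of $G$ with $\|g\|_{4/3}\le1$ that are orthogonal to these polynomials. Fix such a $g$.

*Decay at positive times.* By Fact 1, $H(\tau)=\mathbb E[g\,T_\tau f]$ is holomorphic and bounded by $M$ in the sector. Where $\operatorname{Re}\tau=2$, Fact 2 shows that the chaos expansion of $T_\tau f$ converges in $L^4$. Its terms of order at most $K$ do not contribute to $H$, so
$$|H(\tau)|\le M\sum_{i>K}(\sqrt3e^{-2})^i\le Me^{-K}.$$
Apply the maximum principle to $H(\tau)e^{K\tau^2/4}$ on the triangle $\{|\arg\tau|<\pi/4,\ \operatorname{Re}\tau<2\}$. On its slanted sides $\operatorname{Re}\tau^2=0$, and on its base $\operatorname{Re}\tau^2\le4$. We obtain $|H(\tau)|\le Me^{-K\tau^2/4}$ for real $\tau\in(0,2)$.

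Let $\tilde G$ be an independent copy of $G$, and set
$$h(\alpha)=\mathbb E\big[g\,F(G\cos\alpha+\tilde G\sin\alpha)\big].$$
Mehler's formula gives $h(\alpha)=H(-\log\cos\alpha)$. As $-\log\cos\alpha\ge\alpha^2/2$,
$$|h(\alpha)|\le Me^{-K\alpha^4/16},\qquad0<\alpha<1.\tag{8}$$

*Continuation to time zero.* Let $t\ge1$ be a large constant, and let $E=\{\|G\|_\infty\le tR,\ \|\tilde G\|_\infty\le tR\}$. Define $h_E$ like $h$, with the expectation restricted to $E$. We have $\mathbb P(E^c)\le4ne^{-t^2R^2/2}$. For real $\alpha$, Hölder's inequality therefore gives
$$|h(\alpha)-h_E(\alpha)|\le\|f\|_8\,\mathbb P(E^c)^{1/8}\le\Delta:=e^{(7-t^2/16)R^2}.$$

Put $\alpha_0=1/(4tR^2)$. On $E$, and for complex $|\alpha|<\alpha_0$, the argument of $F$ has imaginary part of norm at most $2tR\sinh\alpha_0<1/R$. Its real part has norm at most $3tR$. Thus $h_E$ is holomorphic in this disc and bounded by $e^{(1+3t)R^2}$.

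Choose $K=\lceil C_tR^{10}\rceil$, with $C_t$ so large that the right-hand side of (8) is at most $\Delta$ on $[\alpha_0/4,\alpha_0/2]$. On that interval, $|h_E|\le2\Delta$. Fact 3 yields
$$|\mathbb E[gf]|=|h(0)|\le\Delta+e^{(1+3t)R^2}(2\Delta)^\omega.$$
The exponent of $\Delta$ is quadratic in $t$, so the right-hand side is at most $e^{-40R^2}$ for a sufficiently large absolute $t$. $\square$

### Proof of Theorem 5.1

Absorb the means into the leaves and divide by $\sigma$, replacing $\delta$ by $\delta/\sigma$. We may then assume that $G$ is centered with variances at most $1$. Discard unused coordinates, and let $n\le m2^D$ denote the remaining dimension. Put
$$R=C_0\,mD\delta^{-1}\log(2/\eta),$$
where $C_0$ is a large absolute constant. Both $2n$ and the total number of nodes are at most $e^R$.

Take $q=\lfloor R^2/(2e)\rfloor$, so that $2q\le k$. The moments of order $2q$ give
$$\mathbb P(\|G'\|_\infty>R)\le n(2q/R^2)^q\le e^{-R^2/7},\tag{9}$$
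and the same bound holds for $G$.

**Step 1: a series–parallel network.** At a leaf $x_i+c_0$, put $U_v(x)=e^{R(x_i+c_0)}$. At a node $v$ with children $v_1,v_2$, put
$$U_v=U_{v_1}+U_{v_2}\ \ \text{(maximum)},\qquad U_v^{-1}=U_{v_1}^{-1}+U_{v_2}^{-1}\ \ \text{(minimum)}.$$
Write $U_j$ for the function at the root of $F_j$, and use the same convention for the quantities below. By induction,
$$|R^{-1}\log U_j-F_j|\le D(\log2)/R\le\delta/8.\tag{10}$$

Normalize by $A_v(x)=U_v(x)/U_v(0)$ and $B_v=1/A_v$. At a leaf, $A_v=e^{Rx_i}$. At an internal node, there is $p_v\in(0,1)$ such that
$$\begin{aligned}A_v&=p_vA_{v_1}+(1-p_v)A_{v_2}&&\text{(maximum)},\\ B_v&=p_vB_{v_1}+(1-p_v)B_{v_2}&&\text{(minimum)}.\end{aligned}\tag{11}$$
For real $x$, both $A_v$ and $B_v$ lie in $[e^{-R\|x\|_\infty},e^{R\|x\|_\infty}]$.

If $\|\operatorname{Im}z\|_\infty<1/R$, the leaves take values in the cone $\{w\ne0:|\arg w|<1\}$. This cone is closed under inversion and convex combinations. A convex combination of two of its elements has modulus at least half the smaller modulus, since $\cos1>1/2$. Hence $A_v$ and $B_v$ are holomorphic on this domain, have positive real part, and are bounded by $2^De^{R\|\operatorname{Re}z\|_\infty}$. In particular, the domain does not shrink with the depth.

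For $a\in[-2R,2R]^m$, define
$$\Psi_a=\Big(1+\sum_{j=1}^me^{Ra_j}B_j\Big)^{-1}.$$
This function is holomorphic and bounded by $1$ on the same domain.

**Step 2: transfer to $G'$.** We claim that
$$|\mathbb E\Psi_a(G')-\mathbb E\Psi_a(G)|\le e^{-R^2/20}.\tag{12}$$

Fix $a$, and put $\kappa=e^{-40R^2}$. Lemma A gives polynomials $P_v$, $Q_v$ and $P$, of degree at most $K=\lceil CR^{10}\rceil$, that approximate $A_v$, $B_v$ and $\Psi_a$ within $\kappa$ in $L^4(G)$. At the leaves, we take for $P_v$ the Taylor polynomial of $e^{Rx_i}$ of degree $K$. Its error is at most $2^{-K}e^{3R|x_i|}$. So it is at most $\kappa$ in $L^4(G)$ and also uniformly on $|x_i|\le R$.

Consider the following *residuals*:

- $P_vQ_v-1$, for every node $v$;
- the difference between the two sides of (11), with $P_v,Q_v$ in place of $A_v,B_v$;
- $P\,(1+\sum_je^{Ra_j}Q_j)-1$.

Each residual vanishes when the exact functions are substituted, and is at most quadratic in the approximants. Moreover, $A_v(G)$ and $B_v(G)$ have $L^4$ norms at most $e^{3R^2}$. By Hölder's inequality, each residual has $L^2(G)$ norm at most $\kappa e^{6R^2}=e^{-34R^2}$.

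The squared residuals are polynomials of degree at most $4K\le k$. *The same $L^2$ bound therefore holds under $G'$.* Let $\Omega$ be the event that $\|G'\|_\infty\le R$ and that every residual at $G'$ has modulus at most $e^{-20R^2}$. Markov's inequality, a union bound and (9) give $\mathbb P(\Omega^c)\le2e^{-R^2/7}$.

Evaluate all functions at $G'$, and put $\tau=e^{-18R^2}$. On $\Omega$, we have $A_v,B_v\ge e^{-R^2}$. We show by induction that, at a node of height $h$, the values $P_v$ and $Q_v$ are positive and
$$|\log(P_v/A_v)|\le2(h+1)\tau,\qquad|\log(Q_v/B_v)|\le2(h+1)\tau.$$

At a leaf, this follows from the uniform Taylor bound and the residual $P_vQ_v-1$. At a maximum node, the induction hypothesis gives
$$p_vP_{v_1}+(1-p_v)P_{v_2}=A_ve^s,\qquad|s|\le2h\tau\le1.$$
The linear residual changes $P_v/A_v$ by at most $e^{-19R^2}$, and hence its logarithm by at most $\tau$. The residual $P_vQ_v-1$ then gives the bound for $Q_v$, at a further cost of $\tau$. At a minimum node, exchange the roles of $(P_v,A_v)$ and $(Q_v,B_v)$.

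The last residual now gives $|\log(P/\Psi_a)|\le2(D+2)\tau$. Thus $|P-\Psi_a|\le e^{-17R^2}$ on $\Omega$. Since $\|P(G')\|_2=\|P(G)\|_2\le2$,
$$\mathbb E|P(G')-\Psi_a(G')|\le e^{-17R^2}+3\,\mathbb P(\Omega^c)^{1/2}.$$
Finally, $\mathbb EP(G')=\mathbb EP(G)$, which is within $\kappa$ of $\mathbb E\Psi_a(G)$. This proves (12).

**Step 3: the coupling.** Let $E_0,\dots,E_m$ be independent standard exponential variables, independent of $G$. Put
$$\zeta_j=R^{-1}\log(E_j/E_0),\qquad Z_j=R^{-1}\log A_j(G)+\zeta_j,$$
and define $Z'$ from $G'$ in the same way. Conditioning on $E_0$ shows that
$$\mathbb P(Z_j>a_j\text{ for all }j)=\mathbb E\Psi_a(G),$$
and likewise for $Z'$. Also,
$$\mathbb P\Big(\max_j|\zeta_j|>\delta/8\Big)\le2me^{-R\delta/8}\le\eta/16.$$

Cover $[-R-1,R+1]^m$ by at most $(16R/\delta)^m$ disjoint half-open cubes of side $\delta/4$ that lie in $[-2R,2R]^m$. By (9), $Z$ falls in one of them with probability at least $1-\eta/8$. The probability of each cube is an alternating sum of $2^m$ survival probabilities. By (12), the absolute differences between the cube probabilities of $Z$ and $Z'$ sum to at most
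$$(32R/\delta)^me^{-R^2/20}\le\eta/4,$$
provided $C_0$ is large.

We can therefore couple $Z$ and $Z'$ so that they fall in the same cube with probability at least $1-3\eta/8$. Extend the coupling to $(G,\zeta)$ and $(G',\zeta')$ through their conditional laws. With probability at least $1-\eta/2$, the cubes agree and all noise terms are at most $\delta/8$ in modulus. In that case, (10) gives $|F_j(G)-F_j(G')|\le3\delta/4$ for all $j$. $\square$

### Proof of Proposition 5.2

Add the functional $\varphi_0=\|\cdot\|_1$, and put $\delta_1=\delta/100$. Choose $\Gamma=CD\log\{N/(\delta\eta)\}$ so large that
$$ne^{-\Gamma/32}\le\eta/4,\qquad\eta_1:=N^{2D}e^{-\Gamma/4}\le\min(\delta_1,\eta/10).$$

Fix $i\in\mathcal W$, and write $\xi=\Theta^{(i)}$ and $\xi'=\Theta'^{(i)}$. Call a point $j$ *far* if $\gamma_{ij}>\Gamma$. By (2) and the equality of univariate margins, a far coordinate of either vector exceeds $e^{-\Gamma/4}$ with probability at most $e^{-\Gamma/32}$.

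Let $\hat\xi$ and $\hat\xi'$ be obtained by setting all far coordinates equal to $e^{-\Gamma/4}$. Outside an event of probability $\eta/2$, this changes each functional of either vector by at most $\eta_1$. The vector $\log\hat\xi$ is Gaussian with variances at most $\Gamma$. The vector $\log\hat\xi'$ has the same mixed moments up to order $k-1$.

Approximate $\varphi_0,\dots,\varphi_m$ by Lemma 3.2 with accuracy $\delta_1$. Apply Theorem 5.1 to the logarithms of the resulting formulas, with $\sigma^2=\Gamma$, accuracy $\delta_1$ and error probability $\eta/2$. The order required is bounded by a fixed power of $mD\delta^{-1}\log(N/\eta)$.

Extend the resulting coupling to $\xi,\xi'$ through their conditional laws. With probability at least $1-\eta$,
$$\varphi_j(\xi')\le e^{2\delta_1}\varphi_j(\xi)+3\eta_1,\qquad j=0,\dots,m,$$
and the same inequalities hold with $\xi$ and $\xi'$ exchanged.

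Both $\varphi_0(\xi)$ and $\varphi_0(\xi')$ are at least $1$, so their ratio lies in $[e^{-5\delta_1},e^{5\delta_1}]$. After division by these norms, the displayed inequalities hold with the factor $e^{7\delta_1}$. This implies the asserted bound. It remains to choose $i$ uniformly, using the same point for both fields. $\square$

### Proof of Theorem 3.3

There are $M=m+\ell+2$ functionals $\psi$. Put
$$\delta=\frac{\varepsilon}{100M\mu},\qquad\eta=\frac{\varepsilon\lambda\delta}{20nN^{2D}}.$$
We have $\eta<1/2$, because $\lambda\le\theta=n\,\mathbb Er_0(\Theta)\le nN^{2D}$. Condition (4) allows us to apply Proposition 5.2 with these parameters.

Let $\mathbb M$ be $n$ times the product of the resulting coupling of $(\Theta,\Theta')$ and Lebesgue measure in $z>0$. Define
$$A=\{r_{-1}(\Theta)\le z<r_0(\Theta)\},\qquad A'=\{r_{-1}(\Theta')\le z<r_0(\Theta')\}.$$
By (1), $\mathbb M(A)=\lambda$ and $\mathbb M(A')=\lambda'$. Under the normalized restriction of $\mathbb M$ to $A$, the vector $\Theta/z$ has the law of $Y$. The analogous statement holds for $A'$ once $\lambda'>0$.

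We remove three parts of $A\cup A'$.

1. The part on which the conclusion of Proposition 5.2 fails. Since $z<N^{2D}$ on $A\cup A'$, its mass is at most $n\eta N^{2D}$.
2. The part on which $z\le\eta/\delta$. Its mass is at most $n\eta/\delta$.
3. The remaining part on which, for some $\psi$, exactly one of $\psi(\Theta)$ and $\psi(\Theta')$ exceeds $z$.

On the third part, $|z-\psi(\Theta)|\le\delta\psi(\Theta)+\delta z$. Hence $z$ is within a factor $1+3\delta$ of $\psi(\Theta)$. In addition,
$$z<\max\{r_0(\Theta),r_0(\Theta')\}\le(1+\delta)r_0(\Theta)+\delta z,$$
so $z<2r_0(\Theta)$. For each $\psi$, the set of such $z$ has Lebesgue measure at most $12\delta r_0(\Theta)$. The third part therefore has mass at most $12M\delta\theta$.

The total mass removed is at most $\varepsilon\lambda/4$. The remaining set $B$ lies in $A\cap A'$, because the exceedance indicators of $r_{-1}$ and $r_0$ agree on it. It follows that $|\lambda'-\lambda|\le\varepsilon\lambda/4$. On $B$, the pair $(\Theta/z,\Theta'/z)$ satisfies (5), since $\eta/z\le\delta$.

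The normalized restrictions of $\mathbb M$ to $A$ and to $A'$ both dominate $\mathbb M|_B/\max(\lambda,\lambda')$. This measure has mass at least $(1-\varepsilon/4)/(1+\varepsilon/4)\ge1-\varepsilon$. Couple the two restrictions so that they coincide on this common part. $\square$

### Proof of Proposition 6.1

Let $j=\lceil d/2\rceil$. Let $M$ be an even integer of order $1/\varepsilon$, with a sufficiently large constant, and put $h=\lfloor(d-1)/(2M)\rfloor\ge1$. Define
$$w(z)=(1+z)\Big(1+\frac{2z}M\Big)\,z\prod_{i=1}^h\Big(1-\frac{z^2}{M^2i^2}\Big).$$
Give each root $z$ the weight $\beta(z)=1/w'(z)$. As $w$ has degree $2h+3$ and simple roots, $\sum_z\beta(z)p(z)=0$ for every polynomial $p$ of degree at most $2h+1$.

Direct differentiation gives $\beta(0)=1$ and
$$|w'(-M/2)|\ge\frac2\pi\Big(\frac M2-1\Big),\qquad|w'(Mi)|=|1+Mi|\,|1+2i|\,\frac{(h-i)!\,(h+i)!}{(h!)^2}\ge\frac{Mi^2}2$$
for $0<|i|\le h$. Thus the roots other than $0$ and $-1$ carry total absolute weight at most $C/M$. Taking $p=1$ shows that $|\beta(-1)|\le C$.

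Define measures $\rho_+$ and $\rho_-$ on subsets $K\subset S$ as follows. For each root $z$, spread the positive part of $\beta(z)$, respectively its negative part, uniformly over the subsets of size $j+z$. For a uniform subset, the probability of a given trace on $k$ sites is a polynomial of degree at most $k$ in its size. Hence $\rho_+$ and $\rho_-$ have the same $k$-variate margins for $k\le2h+1$. Their masses are bounded, and
$$1\le\rho_+(|K|\ge j)\le1+C/M,\qquad\rho_-(|K|\ge j)\le C/M.$$

For $i=1,2$, put $a_i(t)=1+\pi_i(t+1)/(M\ell^2)$ for $0\le t<\ell_i$, and $a_i(t)=0$ otherwise. Field 1 uses the shapes $a_1(t)\mathbb 1_K(s)$ with intensity $\rho_+$ and the shapes $a_2(t)\mathbb 1_K(s)$ with intensity $\rho_-$. Field 2 exchanges $\rho_+$ and $\rho_-$.

Each field is the mixed moving maximum $b^{-1}\max x\,y(s,t-\tau)$ over a Poisson process of triples $(x,\tau,y)$. The intensity is the product of $x^{-2}dx$, counting measure on $\mathbb Z$, and the shape intensity. The constant
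$$b=\rho_\pm(s\in K)\sum_t\{a_1(t)+a_2(t)\}\le C\ell$$
gives unit Fréchet margins. The two fields are stationary and $k$-equivalent.

A shape with $|K|<j$ has median zero. Per unit of intensity, a shape with $|K|\ge j$ contributes
$$b^{-1}\sum_t\{a_i(t)-a_i(t-1)\}_+\le b^{-1}(1+1/M)$$
to the cluster rate. At least $b^{-1}$ of this comes from clusters of size $\ell_i$ and pattern $\pi_i$. Its contribution to $\theta$ is at most $2\ell/b$.

The prescribed cluster therefore has probability at least $(1+C/M)^{-1}\ge1-\varepsilon$. Moreover, $\lambda\ge1/b$ and $\mu\le2\ell$. Finally, $2h+1\ge c\varepsilon d$. $\square$

### Proof of Proposition 6.2

Let $B$ be a two-sided Gaussian random walk with step variance $8$. Let the variables $\zeta(s,t)$ be independent and standard normal, and independent of $B$. Take the Brown–Resnick field with spectral process
$$\exp\{B(t)-4|t|+\zeta(s,t)-1/2\}.$$

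For the second field, identify a finite field of size $Q=2^\nu\in[d,2d)$ with $\{0,\dots,Q-1\}$. On each day, independently, evaluate a uniformly random polynomial of degree less than $k$ at $d$ distinct elements. This gives $k$-wise independent uniform labels $a_s$. Replace $\zeta(s,t)$ by
$$\zeta'(s,t)=\Phi^{-1}\{(a_s+U_{s,t})/Q\},$$
where the $U_{s,t}$ are independent and uniform on $(0,1)$. Any $k$ of the new variables are independent and standard normal. The resulting max-stable field is stationary and $k$-equivalent to the first.

Fix a power of two $q$ with $\exp\{\Phi^{-1}(1-1/q)-1/2\}\ge4A$. Each polynomial determines the set $\{s:a_s\ge(1-1/q)Q\}$. Let $\mathcal K$ consist of those sets that have at least $d/(2q)$ elements. Then $|\mathcal K|\le(2d)^k$, and
$$r(f)=\max\Big\{f(s_1),\ \max_{K\in\mathcal K}\min_{s\in K}f(s)\Big\}$$
is a $((2d)^{k+2},2)$-functional. Here $s_1$ is any fixed site.

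Put $\rho_t=r(e^{\zeta(\cdot,t)-1/2})$, so that $\theta=\mathbb E\rho_0$, and define $\rho'_t$ likewise. For large $d$, Chebyshev's inequality shows that the set chosen on day $0$ belongs to $\mathcal K$ with probability at least $1/2$. Hence $\theta'\ge2A$.

In the first field, the probability that $\zeta(\cdot,0)>0$ throughout some $K\in\mathcal K$ is at most
$$(2d)^k2^{-d/(2q)}\le2^{-d/(4q)},$$
if $c_A$ is small. By the Cauchy–Schwarz inequality, for large $d$,
$$1\le\theta\le1+e^{-1/2}+d\,e^{1/2}\,2^{-d/(8q)}\le2.$$

Finally, using $\min(x,y)\le\sqrt{xy}$ and independence,
$$\theta-\lambda=\mathbb E\min\{\rho_0,\ e^{B(-1)-4}\rho_{-1}\}\le e^{-1}\big(\mathbb E\sqrt{\rho_0}\big)^2\le\theta/2.$$
The same bound holds for the second field. Thus $1/2\le\lambda\le2$, $\mu\le2$ and $\lambda'\ge A$. $\square$
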